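# When Can Momentum Be Switched Off? The Sharp Horizon $\eta^{-10/3}$ for Non-Convex SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Defazio (2020) observed that removing momentum after the first epoch can leave the outcome of training unchanged. We determine how long such an equivalence can last. Take any objective with Lipschitz gradient and Hessian, and non-degenerate gradient noise. We show that SGD with momentum and SGD with the same effective learning rate $\eta$ give nearly the same model in total variation for $\eta^{-10/3}$ steps, up to logarithms. No convexity, mixing or structure of the minimizers is assumed. The exponent is sharp: after $O(\eta^{-10/3})$ steps the two methods can reliably end in different valleys. The same bound shows when momentum may be switched off, and applies to stage-wise schedules with abrupt changes.

## 1 Introduction

SGD with momentum (SGD+M) is a standard method for training neural networks, but it is hard to say what the momentum contributes. Using the primal averaging form of the method, Defazio (2020) argued that it helps only while the loss is falling quickly. His experiments on CIFAR10 and ImageNet support this. His theory compares upper bounds on gradient norms, and so cannot show that the two methods find the same solutions.

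In this work we compare the distributions of the iterates themselves. The obstacle is instability. On a non-convex objective, two runs that see the same data can separate exponentially fast, so the usual Grönwall argument fails after about $\eta^{-1}\log(1/\eta)$ steps. We obtain the sharp horizon $\eta^{-10/3}$. This is well beyond the $\eta^{-2}$ steps for which convergence theory runs these methods.

Yuan et al. (2016) proved an equivalence for strongly convex problems. Liu et al. (2018) studied diffusion limits of SGD+M, and Kovachki and Stuart (2021) derived corrections to its gradient flow limit. Lee et al. (2026) analyze its long-run behavior through a contraction property. Andreyev et al. (2026) study large learning rates, which are outside our regime.

The closest work is that of Wang et al. (2024). They prove weak closeness for $O(\eta^{-1})$ steps on general smooth objectives. They also prove a common limit over $O(\eta^{-2})$ steps when the run starts in the basin of a non-degenerate manifold of minimizers. Our result needs no such geometry, holds in total variation, and has a longer horizon with a matching lower bound. In exchange we require non-degenerate noise, and our range of momentum values and noise scales is narrower.

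Several tools come from earlier work:

- Steering one process onto another and paying in relative entropy is the coupling method of Arnaudon et al. (2006). Altschuler and Chewi (2024) develop it for discretizations.
- Cutting a run at exits from small balls follows Fang et al. (2019).
- The two-copy argument at saddle points follows Jin et al. (2017).
- Our lower bound uses a Brownian ratchet (see Reimann, 2002). Chaudhari and Soatto (2018) pointed out that anisotropic noise gives SGD persistent currents.

## 2 The averaging form and the noise model

Write the stochastic gradient as $g(x,\xi)=\nabla f(x)+\nu(x,\xi)$, where $x\in\mathbb R^d$, $\mathbb E\nu=0$, and the samples $\xi_k$ are i.i.d. The stochastic primal averaging (SPA) form of SGD+M is
$$z_{k+1}=z_k-\eta\,g(x_k,\xi_k),\qquad x_{k+1}=(1-c)x_k+c\,z_{k+1},\qquad 0<c\le1 .$$
It is the standard method $m_{k+1}=\beta m_k+g(x_k,\xi_k)$, $x_{k+1}=x_k-\alpha m_{k+1}$, with $\beta=1-c$, $\alpha=\eta c$ and $z_k=x_k-\eta\beta m_k$. We compare it with SGD at learning rate $\eta$, whose iterates we call $y_k$.

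A centered random vector $X$ is $\mathrm{nSG}(s)$ if $\mathbb P(\|X\|\ge t)\le2e^{-t^2/2s^2}$ for all $t>0$. We assume the following for all $x,y,u$.

- **A1.** $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $\rho$-Lipschitz.
- **A2.** $\nu(x,\xi)$ is $\mathrm{nSG}(\sigma)$, and $\nu(x,\xi)-\nu(y,\xi)$ is $\mathrm{nSG}(L\|x-y\|)$.
- **A3.** $\mathrm{KL}\big(g(x,\xi)+u\,\big\|\,g(y,\xi)\big)\le\kappa^2\sigma^{-2}(\|u\|+L\|x-y\|)^2$, where $\kappa\ge1$.

We increase $L$ if necessary so that $\rho\sigma\le L^2$.

A3 is the non-degeneracy condition. It holds for Gaussian noise whose covariance has a Lipschitz, uniformly positive definite square root. By convexity of KL, it also holds for mini-batch gradients of $L$-smooth losses with added $\mathcal N(0,s^2I)$ noise, with $\kappa$ of order $\sigma/s$. In these examples $\kappa$ is at least of order $\sqrt d$. A3 excludes purely discrete noise, for which closeness in total variation generally fails.

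## 3 Coupling analysis

We observe both runs at $n$ checkpoints $t_1<\dots<t_n=T$, where $t_1\ge1/(\eta L)$. Let $E_0=\|x_0-z_0\|+\|y_0-z_0\|$, which is zero for a common start with an empty buffer.

**Theorem 1.** *Assume A1–A3, $\eta L\le c^2$ and $0<\delta\le\frac12$. Let $\Delta\ge0$ be such that SGD satisfies $f(y_0)-f(y_T)\le\Delta$ with probability at least $1-\delta$. Define*
$$\Gamma=\frac1{c^2}\left[\frac{\eta L^2\Delta}{\sigma^2}+n(\eta L)^2+T(\eta L)^{10/3}\right]+\frac{LE_0^2}{\eta\sigma^2},\qquad \ell=C_0\log\frac{d\kappa T}{\delta},$$
*where $C_0$ is an absolute constant. Then SGD+M and SGD can be coupled so that, except with probability $3\delta+\kappa\ell^{10}\sqrt\Gamma$,*
$$z_{t_i}=y_{t_i}\ \text{ for all } i\le n,\qquad\text{and}\qquad\|x_k-y_k\|\le\sigma\sqrt{\eta/L}\ \text{ for all }k\le T.$$

The proof is in Appendices A–C. Three features of the bound are worth noting.

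1. The checkpoints agree exactly. So every statistic of them, including the test error curve, has nearly the same law under both methods.
2. One may always take $\Delta=f(y_0)-f_*$, where $f_*=\inf f$. No mixing time or barrier height appears.
3. Fix the problem and $c$, and take $n=1$ and $E_0=0$. For $\eta\propto T^{-a}$, the total variation distance tends to zero whenever $3/10<a<1$. For the usual $a=1/2$ it is $\tilde O(T^{-1/4})$.

## 4 Insight #1: Momentum can be dropped once little descent remains

Setting $c=1$ from some step onward turns the method into SGD started at the current $z$. Theorem 1, applied from that step, compares this with keeping the momentum. Now $E_0=\|x-z\|$, and $\Delta$ is only the loss decrease that is *still to come*. When the other terms of $\Gamma$ are small, the switch is undetectable once
$$\Delta\ll\frac{c^2\sigma^2}{\kappa^2\eta L^2},$$
up to logarithms. This is a precise form of the claim that momentum matters only early in training. With $\kappa$ fixed, smaller noise lowers the threshold, so the guarantee begins later for large batches. Theorem 2(b) below shows that the order $1/\eta$ of the threshold is correct.

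## 5 Insight #2: In a stage-wise schedule only $\eta$ matters

Defazio (2020) showed that a learning rate drop in the standard form looks very different from one in SPA form. He recommended changing $c$ together with $\eta$, and doing so gradually. For small learning rates, we find that all stage-wise choices with the same $\eta$ sequence give the same result.

**Corollary 1.** *Fix $\epsilon\in(0,1)$, a common starting point, and a problem satisfying A1–A3 with $f_*>-\infty$. Consider a fixed number of stages. Stage $i$ has learning rate $\eta_i=a_i\eta$ and averaging parameter $c_i$, with $a_i>0$ and $c_i\in(0,1]$ fixed. Its length is between $1/(\eta_iL)$ and $\eta^{-10/3+\epsilon}$. At each boundary either $(x,z)$ or $(x,m)$ is carried over.*

*As $\eta\to0$, the total variation distance between the joint law of $z$ at the stage ends and that of SGD with rates $\eta_i$ tends to zero.*

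## 6 Insight #3: The equivalence ends at $\eta^{-10/3}$ steps

Each of the three bracketed terms of $\Gamma$ is needed.

**Theorem 2.** *Fix $c\in(0,1)$. In each case below there are a constant $A$ and a fixed non-degenerate additive Gaussian noise with the following property. For all small $\eta$, there are a smooth $f$ with $L,\rho\le A$ and a start $x_0=z_0=y_0$ for which the two checkpoint laws are at total variation distance at least $0.9$.*

- **(a)** $d=3$, $\ n=1$, $\ f(x_0)-f_*\le A$, $\ T=\lceil A\eta^{-10/3}\rceil$.
- **(b)** $d=3$, $\ n=1$, $\ f(x_0)-f_*\le A/\eta$, $\ T=\lceil A\eta^{-2}\rceil$.
- **(c)** $d=1$, $\ f(x)=x^2/2$, $\ x_0=0$, $\ n\le T=\lceil A\eta^{-2}\rceil$.

In each case one term of $\Gamma$ is $O(1)$ and the others tend to zero. In (a) and (b) the objective depends on $\eta$, and the two methods end in different valleys.

The construction explains the exponent. Momentum becomes visible after a total descent of order $1/\eta$. The initial gap may be only $O(1)$, but anisotropic noise can drive both methods uphill at a rate of $\eta^{7/3}$ per step. After $\eta^{-10/3}$ steps they have gained enough height for the way down to separate them.

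## Conclusion

Under non-degenerate noise, momentum has a vanishing effect on the law of the trained model until the total descent, the number of checkpoints or the number of steps reaches an explicit threshold. For fixed $c$, all three thresholds are sharp in $\eta$ up to logarithms. We have not shown that the dependence on $c$ or $\kappa$ is sharp, and the bounds are informative only for small learning rates.

## A Lemmas

Measuring $x$ in units of $\sigma/L$ and $f$ in units of $\sigma^2/L$, we may take $L=\sigma=1$ and $\rho\le1$. The symbols $\lesssim$, $C$ and $C_1$ involve absolute constants that do not depend on $C_0$. We choose $C_0$ last, so $\ell$ is as large as needed.

Theorem 1 is trivial unless $\Gamma\le\ell^{-20}$. We assume this, and it implies $\eta\le\ell^{-10}$. Put
$$K=\ell^2,\qquad N=\lfloor(K\eta)^{-4/3}\rfloor,\qquad R=K\eta\sqrt N,\qquad h(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}.$$
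The function $h$ is 1-Lipschitz and at most 1. Direct substitution gives
$$N\ge\tfrac1{2\eta},\quad NR^4\le1,\quad R^3\le K\eta,\quad\eta NR\le\tfrac1K,\quad\eta^2N\le\min\{\eta^{2/3},K^{-4}\},\quad \eta^3N^2\le\eta^{1/3}.$$

**Lemma 1** (Jin et al., 2019, Corollaries 7 and 8). *Let $X_1,\dots,X_m\in\mathbb R^d$ be martingale differences, with $X_i$ conditionally $\mathrm{nSG}(s_i)$ and $s_i$ predictable. Let $S=\sum s_i^2$.*

1. *If the $s_i$ are deterministic, then $\|\sum X_i\|^2\lesssim S\log(2d/\delta')$ with probability at least $1-\delta'$.*
2. *For fixed $0<a<b$, with probability at least $1-\delta'$, either $S\ge b$ or $\|\sum X_i\|^2\lesssim\max(S,a)\,[\log(2d/\delta')+\log\log(b/a)]$.*

The proof there applies to any filtration. We use the lemma polynomially many times in $T$, so after a union bound every logarithm is $\lesssim\ell$.

The next two lemmas concern plain SGD. Write $\nu_k=\nu(y_k,\xi_k)$, and let $\tau_s$ be the first $k>s$ with $\|y_k-y_s\|>R$.

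**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $0\le s<t\le T$.*

1. *$\|\sum_{s\le k<t}\nu_k\|^2\lesssim\ell(t-s)$.*
2. *If $t\le\min(\tau_s,s+N)$, then $f(y_t)-f(y_s)\le-\dfrac{\|y_t-y_s\|^2}{4\eta N}+C_1K\eta$.*
3. *If $t\le\min(\tau_s,s+N)$, then $\eta(t-s)h(y_s)\le K$.*

*Proof.* Part 1 is Lemma 1. For the rest, put $m=t-s$, $D=y_t-y_s$, $H=\nabla^2f(y_s)$ and $A=I-\eta H\succ0$.

*Part 2.* If $m=1$, smoothness gives $f(y_t)-f(y_s)\le-\|D\|^2/(4\eta)+\eta\|\nu_s\|^2$, which suffices.

If $m\ge2$, the first step has length at most $R$. The last step then has length at most $R+\eta R+C\eta\sqrt\ell\le2R$. So $\|D\|\le3R$, and the second-order Taylor expansion of $f(y_t)$ has error $\lesssim R^3\le K\eta$.

Let $\varepsilon_k=\nabla f(y_k)-\nabla f(y_s)-H(y_k-y_s)$, so that $\|\varepsilon_k\|\le R^2$ for $s\le k<t$. With $\Phi=\sum_{i<m}A^i$, unrolling the recursion gives
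$$D=-\eta\Phi\nabla f(y_s)-\eta\sum_kA^{t-1-k}(\nu_k+\varepsilon_k).$$
Set $Q=\Phi^{-1}(I+A^m)$, $\ W_i=Q^{-1/2}\Phi^{-1}A^i$ and $X=\sum_kW_{t-1-k}(\nu_k+\varepsilon_k)$. Solving for $\nabla f(y_s)$ and using $\eta H\Phi=I-A^m$, we get
$$\langle\nabla f(y_s),D\rangle+\tfrac12\langle D,HD\rangle=-\frac{\langle D,QD\rangle}{2\eta}-\langle Q^{1/2}D,X\rangle\le-\frac{\langle D,QD\rangle}{4\eta}+\eta\|X\|^2 .$$

For an eigenvalue $a$ of $A$ we have $\sum_{i<m}a^i\le m(1+a^m)$, so $Q\succeq I/m$. The corresponding eigenvalue of $W_i^2$ is
$$\frac{a^{2i}}{(1+a^m)\sum_{l<m}a^l}.$$
This is at most $1/(i+1)$ if $a\le1$, and at most $1/(m-i)$ if $a\ge1$. Hence $\sum_i\|W_i\|^2\lesssim\ell$. The $W_i$ are known at time $s$, so Lemma 1 and Cauchy–Schwarz give $\|X\|^2\lesssim\ell^2+\ell NR^4\lesssim K$.

*Part 3.* Write $h=h(y_s)$. We may assume $\eta Nh>K$. Let $v$ be a unit eigenvector of $H$ for $-h$, and put $a=1+\eta h$ and $m_0=\lceil\ell/(2\eta h)\rceil\le N$. We claim that from any point of the ball of radius $R$ about $y_s$, SGD leaves the ball within $m_0+1$ steps with probability at least $0.4$.

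Run two copies on the same samples, and displace the second by $\eta v/(10\kappa)$ after the first step. By A3 and Pinsker's inequality, their path laws are within $0.1$ in total variation. Let $\pi_k$ be their difference $k$ steps later, divided by $a^k\eta/(10\kappa)$. Then $\pi_0=v$, and while both copies are in the ball,
$$\pi_{k+1}=(A/a)\pi_k+b_k+b_k'.$$
Here $\|b_k\|\le\eta R\|\pi_k\|$, and $b'_k$ is a martingale difference with conditional second moment $\lesssim\eta^2\|\pi_k\|^2$.

Stop $\pi$ when either copy exits. Since $\|A/a\|\le1$, we have $\mathbb E\|\pi_k\|^2\le((1+\eta R)^2+C\eta^2)^N\lesssim1$ for $k\le m_0$. Since $Av=av$, it follows that
$$\mathbb E|\langle v,\pi_{m_0}\rangle-1|\lesssim\eta NR+\eta\sqrt N\lesssim1/K .$$
If neither copy exits, then $\|\pi_{m_0}\|\le20\kappa Re^{-\ell/4}/\eta\le\frac12$. This event therefore has probability at most $0.1$. The two exit probabilities sum to at least $0.9$ and differ by at most $0.1$, which proves the claim.

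A violation of part 3 requires surviving at least $\ell-2$ such rounds. This has probability at most $0.6^{\ell-2}$, and a union bound over $s$ finishes the proof. ∎

Cut $[0,T]$ into *segments* $I$ at the multiples of $N$, and write $|I|$ for the number of steps in $I$. Define
$$\gamma_k=\big(\|\nabla f(y_k)\|-K\sqrt\eta\big)_+,\qquad M_0=\Delta/\eta+K(1+T/N).$$

**Lemma 3.** *With probability at least $1-2\delta$, the SGD path satisfies*
$$\sum_{k<T}\gamma_k^2+\frac1\eta\max_{k<T}\gamma_k^2+\sum_I\eta|I|\max_{k\in I}h(y_k)\le CM_0 .\tag{1}$$

*Proof.* Assume the conclusions of Lemma 2, and that $f(y_0)-f(y_T)\le\Delta$.

*Climbing.* Cut an interval $[s,t]$ into blocks, where a block starting at $a$ ends at $\min(\tau_a,a+N,t)$. Call it an exit block if it ends at $\tau_a$. By Lemma 2, an exit block with displacement $D$ lowers $f$ by at least $K^2\eta\|D\|^2/(8R^2)$. There are at most $1+(t-s)/N$ other blocks, so
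$$f(y_t)-f(y_s)\le C_1K\eta\,\big(1+(t-s)/N\big).\tag{2}$$

Now take $J$ non-overlapping intervals, each lowering $f$ by at least $K^2\eta/40$. Applying (2) to the gaps bounds their total descent by $\Delta+C_1K\eta(J+1+T/N)$. The term in $J$ is at most half of that total. Hence
$$\text{the total descent on such intervals is}\ \lesssim\eta M_0.\tag{3}$$

*Gradients.* Partition $[0,T]$ into cells of lengths $m\in[\frac1{8\eta},\frac1{4\eta}]$. Let $g_*$ be the largest gradient at an iterate of a cell, and suppose $G=\|g_*\|>K\sqrt\eta$. The iterates of the cell have diameter at most $G/4+C\sqrt{\eta\ell}\le0.3G$. So $\nabla f$ is within $0.3G$ of $g_*$ on their convex hull, and the displacement over the cell is $-\eta m(g_*+b)$ with $\|b\|\le0.35G$.

The cell therefore lowers $f$ by at least $(1-0.3-0.35-0.105)\eta mG^2\ge G^2/40$. By (3), the sum of $G^2$ over these cells is $\lesssim\eta M_0$. This bounds the first two terms of (1).

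*Curvature.* Cut a segment $I$ into blocks, and let $J_I=1+\sum\|D\|^2/R^2$, summed over its exit blocks. There are at most $J_I$ blocks, and the iterates in $I$ have diameter at most $2RJ_I$. Part 3 of Lemma 2, applied to the longest block, gives
$$\eta|I|\max_{k\in I}h(y_k)\le KJ_I+2\eta NRJ_I\lesssim KJ_I .$$
By (3), $\sum_IJ_I\lesssim1+T/N+M_0/K^2$. This bounds the third term. ∎

## B Building the Lyapunov function

We run SGD+M unchanged and steer a copy $y$ of SGD towards it. Cut $[0,T]$ into *windows* at the multiples of $N$ and at the checkpoints. There are at most $n+T/N$ windows, and the first has length at least $1/(2\eta)$.

For a step $k$ in a window $[s,t)$ of length $m$, let $j=t-k$ be the number of steps left. Put
$$B=1/c,\qquad\mu=\eta B\le\sqrt\eta,\qquad B_j=\sum_{i<j}\beta^i\le\min(j,B),$$
$$w_k=x_k-z_k,\qquad\omega_k=w_k+\eta g(x_k,\xi_k),\qquad e_k=z_k-y_k,\qquad H_k=\nabla^2f(x_k).$$
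The SPA update gives $w_{k+1}=\beta\omega_k$ and $x_{k+1}-x_k=-c\,\omega_k$. We track the error $e_k$, corrected by the effect that the current buffer will have before the window ends:
$$p_k=e_k-\eta B_jH_kw_k .$$

**The error recursion.** For $j\ge2$ let $y_{k+1}=y_k-\eta(g(y_k,\xi_k)-u_k)$, with $u_k$ chosen below. Expand $\nabla f(y_k)$ about $x_k$ and use $B_j=1+\beta B_{j-1}$. This gives
$$p_{k+1}=p_k-\eta H_k(p_k+q_k)-\eta u_k-\eta(\zeta_k+r_k),\tag{4}$$
where
$$\begin{aligned}q_k&=\eta B_jH_kw_k+\eta\beta B_{j-1}\nabla f(x_k),\\ \zeta_k&=\nu(x_k,\xi_k)-\nu(y_k,\xi_k)+\eta\beta B_{j-1}H_k\nu(x_k,\xi_k).\end{aligned}$$
The term $r_k$ is the Taylor remainder plus $\beta B_{j-1}(H_{k+1}-H_k)\omega_k$, so
$$\|r_k\|\le\|x_k-y_k\|^2+\|\omega_k\|^2.$$
The term $\zeta_k$ is a martingale difference. It is conditionally $\mathrm{nSG}(s_k)$ with $s_k=C(\|x_k-y_k\|+\mu)$.

**The control.** Let $|H|=(H^2)^{1/2}$, and let $\chi_j=1$ if $\eta j>1$ and $\chi_j=0$ otherwise. Define
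$$\hat p_k=p_k-\eta|H_k|(p_k+\chi_jq_k),$$
$$u_k=\frac{\hat p_k}{\eta j}+(|H_k|-H_k)p_k+(\chi_j|H_k|-H_k)q_k .$$
The first term of $u_k$ closes the gap by the end of the window, and the second reverses negative curvature. Now (4) reads
$$p_{k+1}=(1-1/j)\hat p_k-\eta(\zeta_k+r_k).$$
The *cost* of this step is $\|u_k\|^2$.

For $j=1$ we set $y_{k+1}=z_{k+1}$. This is an SGD step with gradient $g(x_k,\xi_k)-e_k/\eta$, and its cost is $(\|e_k\|/\eta+\|x_k-y_k\|)^2$.

Each cost is known before $\xi_k$ is drawn. If the total would exceed $U=\ell^{12}\Gamma$, we abandon the steering and let $y$ continue as plain SGD. By A3, the chain rule and convexity of KL, the law of the steered path has divergence at most $\kappa^2U$ from that of SGD. By Pinsker's inequality,
$$\mathrm{TV}(\text{steered path},\ \text{SGD path})\le\kappa\sqrt U.\tag{5}$$

**The Lyapunov step.** For a number $h\in(0,1]$, define
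$$\theta_j=h+\frac1{\eta j},\qquad\Lambda_k=\theta_j\|p_k\|^2,\qquad P_k=\sqrt{\theta_{j-1}}\,(1-1/j)\,\hat p_k\quad(j\ge2).$$

**Lemma 4.** *If $j\ge2$ and $h\ge h(x_k)$, then $\Lambda_{k+1}=\|P_k-\eta\sqrt{\theta_{j-1}}(\zeta_k+r_k)\|^2$, and*
$$\|P_k\|^2+\frac\eta C\|u_k\|^2\le\Lambda_k+C\eta\min(1,\theta_j)\|q_k\|^2 .$$

*Proof.* The identity restates the recursion. For the inequality, note that $\theta_{j-1}(1-1/j)^2\le\theta_j-1/(\eta j^2)$. Convexity of the square in each eigendirection of $H_k$ gives
$$\|\hat p_k\|^2\le\|p_k\|^2-\eta\langle p_k,|H_k|p_k\rangle+\eta\chi_j\|q_k\|^2.$$
Since $\theta_j\ge h$ and $\chi_j\theta_j\le2\min(1,\theta_j)$, we get
$$\|P_k\|^2+\eta\left[\frac{\|\hat p_k\|^2}{\eta^2j^2}+h\langle p_k,|H_k|p_k\rangle\right]\le\Lambda_k+2\eta\min(1,\theta_j)\|q_k\|^2 .$$
Finally, $\|(|H_k|-H_k)p_k\|^2\le4h\langle p_k,|H_k|p_k\rangle$ and $\|\chi_j|H_k|-H_k\|^2\le4\min(1,\theta_j)$. So $\|u_k\|^2$ is at most a constant times the bracket plus $C\min(1,\theta_j)\|q_k\|^2$. ∎

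## C Telescoping

By Lemma 3 and (5), the steered path satisfies (1) except with probability $2\delta+\kappa\sqrt U$.

We also need three concentration bounds, which together fail with probability at most $\delta$. We apply them to the recursion in which steering is never abandoned. It agrees with the actual one up to the time of abandonment.

- The sums $\sum_i\beta^{k-i}\nu(x_i,\xi_i)$, over $i<k$ or $i\le k$, have norm $\lesssim\sqrt{B\ell}$.
- $\|\zeta_k\|^2\lesssim\ell s_k^2$.
- Part 2 of Lemma 1, with $a=\eta^{10}$ and $b=1/\eta$, holds for all partial sums of $\eta\sqrt{\theta_{j-1}}\langle P_k,\zeta_k\rangle$ within a window. We require this for every power of two $h\in[\sqrt\eta,1]$.

Work on the event where all of these and (1) hold. We prove by induction on $k$ that steering is not abandoned before step $k$, and that
$$\|p_i\|+\|w_i\|\le\sqrt\eta/2\qquad(i\le k).\tag{6}$$
This holds at $k=0$ because $E_0^2\le\eta\Gamma$. It implies $\|x_i-y_i\|\le\|p_i\|+2\|w_i\|\le\sqrt\eta$. The estimates below concern the steps $i\le k$.

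**Step 1: the forcing terms.** Define
$$\bar\gamma_i=c\sum_{l\le i}\beta^{i-l}\gamma_l+\frac{\beta^iE_0}\mu,\qquad M=M_0+Kn+\frac{E_0^2}{\eta\mu^2}.$$
For a window, let $Z=\sum(\gamma_i^2+\bar\gamma_i^2)$ over all its steps, with $E_0^2/(\eta\mu^2)$ added for the first window. By (1), Young's convolution inequality and the definition of $N$,
$$\sum_{\text{windows}}Z\lesssim M,\qquad\max_i(\gamma_i^2+\bar\gamma_i^2)\lesssim\eta M,\qquad\mu^2M\lesssim\ell^5\Gamma.\tag{7}$$

By (6), $\|\nabla f(x_i)\|\le\gamma_i+2K\sqrt\eta$. Unrolling the recursion for $w$, and using $\mu\sqrt\eta\le\eta$, gives
$$\|w_i\|+\|\omega_i\|\lesssim K\eta\sqrt B+\mu\bar\gamma_i\lesssim\sqrt{\eta/\ell}.\tag{8}$$
Consequently
$$\begin{aligned}\|q_i\|^2&\lesssim\mu^2(K^2\eta+\gamma_i^2),\\ s_i^2&\lesssim\|p_i\|^2+\mu^2(K^2+\bar\gamma_i^2),\\ \|r_i\|&\lesssim\sqrt\eta\,\|p_i\|+\mu(K^2\eta+\sqrt\eta\,\bar\gamma_i).\end{aligned}\tag{9}$$

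**Step 2: one window.** Take a power of two $h\in[\sqrt\eta,1]$ that bounds $h(x_i)$ at the steps considered in the window. Let $V$ be the largest of $\Lambda_s$ and the values $\|P_i\|^2$ and $\Lambda_{i+1}$ at those steps with $j\ge2$. Put
$$S=\eta^2\sum\theta_js_i^2,\qquad F=\eta\sum\sqrt{\theta_j}\,\|r_i\|.$$

Expand the square in Lemma 4 and telescope, using $\theta_{j-1}\le2\theta_j$. By (6)–(9), the variance parameter of the martingale term is $O(1)$, which is below $b$. That term is therefore $\lesssim\sqrt{\ell VS}+\eta^4$. The other terms from the expansion are $\lesssim\sqrt VF+\ell S+F^2$. Young's inequality now gives
$$V+\eta\sum\|u_i\|^2\lesssim\Lambda_s+\eta\sum\min(1,\theta_j)\|q_i\|^2+\ell S+F^2+\eta^4 .$$

Let $\Theta=\ell+\eta mh$, so that $\eta\sum\theta_j\lesssim\Theta$ and $\eta\Theta\lesssim1$. We bound the first four terms in turn.

- Since $\bar\gamma_{i+1}\ge\beta\bar\gamma_i$, we have $B_m\bar\gamma_s^2\le2Z$. By (8), $B_m\|w_s\|^2\lesssim\mu^2(K^2+Z)$. Also $\eta B_m\theta_m\le2$. We have $e_s=0$ except in the first window, where $\theta_m\|e_0\|^2\le3E_0^2\le3\eta\mu^2Z$. Hence $\Lambda_s\lesssim\eta\mu^2(K^2+Z)$.
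- By (9), $\eta\sum\min(1,\theta_j)\|q_i\|^2\lesssim\eta\mu^2(K^2\Theta+Z)$.
- By (9) and $\eta\theta_j\le2$, we have $\ell S\lesssim\ell\eta^2NV+\ell\eta\mu^2(K^2\Theta+Z)$.
- By (9) and Cauchy–Schwarz,
$$F^2\lesssim\eta^3N^2V+\eta\Theta\mu^2(K^4\eta^2N+\eta Z)\lesssim\eta^{1/3}V+\eta\mu^2(\Theta+Z).$$

The multiples of $V$ on the right are small and can be absorbed. This leaves
$$\frac V\eta+\sum\|u_i\|^2\lesssim\ell\mu^2(K^2\Theta+Z).\tag{10}$$
The final step of the window costs $\lesssim\|p_i\|^2/\eta^2+\|w_i\|^2\le V/\eta+\|w_i\|^2$. By (8), it obeys the same bound.

**Step 3: the total cost.** The control does not depend on $h$, so we may use (10) with different values of $h$. First take the smallest admissible value in each window. It is $\lesssim\sqrt\eta+\max_{i\in I}h(y_i)$, where $I$ is the segment containing the window. By (1),
$$\sum_{\text{windows}}\Theta\lesssim\ell(n+T/N)+\eta^{3/2}T+M_0\lesssim M .$$
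The total cost through step $k$ is thus $\lesssim\ell K^2\mu^2M\lesssim\ell^{10}\Gamma$. This is less than $U$, so steering continues at step $k$.

**Step 4: closing the induction.** By (8), $\|w_{k+1}\|^2\lesssim\eta/\ell$. If step $k+1$ starts a new window, then $\|p_{k+1}\|\le\|w_{k+1}\|$. If it lies in the same window, (10) with $h=1$ gives
$$\|p_{k+1}\|^2\le V\lesssim\eta\ell\big[\mu^2K^2(\ell+\eta N)+\mu^2M\big]\lesssim\eta/\ell .$$
Here we used $\mu^2\le\eta\le\ell^{-10}$ and (7). This proves (6) at $k+1$.

On our event, therefore, $y=z$ at the end of every window and $\|x_k-y_k\|\le\sqrt\eta$ for all $k\le T$. Finally, use (5) to couple the steered path maximally with a true SGD path. The total failure probability is at most
$$3\delta+2\kappa\sqrt U\le3\delta+\kappa\ell^{10}\sqrt\Gamma.$$
This proves Theorem 1. ∎

## D Proof of Corollary 1

Take $\delta=\eta$ and apply (2) to each stage of SGD. With probability tending to one, $f(y_k)-f_*\le\eta^{-1+\epsilon/2}$ throughout the run. Smoothness then gives $\|\nabla f(y_k)\|^2=O(\eta^{-1+\epsilon/2})$. With probability tending to one, all noise vectors also have norm $O(\log(1/\eta))$.

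Couple the stages one after another by Theorem 1, conditionally on their starting states. While the couplings succeed, $\nabla f(x_k)$ obeys the same bound as $\nabla f(y_k)$. Under either boundary convention this gives $\|x_k-z_k\|^2=O(\eta^{1+\epsilon/2})$.

The next stage therefore has $E_0^2/\eta=O(\eta^{\epsilon/2})$ and $\eta\Delta\le\eta^{\epsilon/2}$. So each stage has $\Gamma=O(\eta^{\epsilon/2})$, and the failure probabilities sum to $o(1)$. ∎

## E Proof of Theorem 2

Auxiliary notation in this appendix is local to it. We treat both methods together, with $B=1/c$ for SGD+M and $B=1$ for SGD. As before, $w_k=x_k-z_k$.

For (a) and (b), use coordinates $(u,v,r)$ and noise $\nu_k\sim\mathcal N(0,s^2\Sigma)$, where $s$ is a small constant and
$$\Sigma=\begin{pmatrix}2&-1&0\\-1&2&0\\0&0&1\end{pmatrix}.$$
The objective consists of a ramp that both methods climb, a long descent that separates them, and two valleys.

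### E.1 A texture that drives the iterates uphill

Let $\psi=\sin u+\sin v+\sin(u+v)$, and define
$$\mathcal A=\partial_u^2-\partial_u\partial_v+\partial_v^2,\qquad\mathcal L=\mathcal A-\epsilon_1\nabla\psi\cdot\nabla .$$
Then $\mathcal A\psi=-\psi$, and $\mathcal A$ is invertible on mean-zero trigonometric polynomials. Write $[\cdot]$ for the mean over the torus, and define trigonometric polynomials by
$$\psi_1=-\partial_v\psi,\qquad\mathcal A\psi_2=-\tfrac12\partial_v\|\nabla\psi\|^2,\qquad\mathcal A\psi_3=\nabla\psi\cdot\nabla\psi_2-[\nabla\psi\cdot\nabla\psi_2].$$

Put $\Psi=v+\epsilon_1\psi_1+\epsilon_1^2\psi_2+\epsilon_1^3\psi_3$. The terms of order $\epsilon_1$ and $\epsilon_1^2$ in $\mathcal L\Psi$ cancel. By integration by parts and $\mathcal A\psi=-\psi$, the coefficient of $\epsilon_1^3$ is
$$-[\nabla\psi\cdot\nabla\psi_2]=-[\operatorname{tr}(\nabla^2\psi)\,\mathcal A\psi_2]=\tfrac12\big[\operatorname{tr}(\nabla^2\psi)\,\partial_v\|\nabla\psi\|^2\big]=\tfrac14 .$$
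The last equality holds because the only mode shared by the two factors is $\sin v$, with coefficient $-1$ in each.

Fix $\epsilon_1>0$ so small that $\mathcal L\Psi\ge\epsilon_1^3/8$ and $\frac12\le\partial_v\Psi\le2$ everywhere.

### E.2 A descent that detects momentum

Let $a\not\equiv0$ be smooth and odd, supported in $(-\frac14,\frac14)$, with $|a'|\le\frac14$. Let $\bar a$ be its 1-periodic extension, and put
$$f_0(v,r)=-v+\bar a(v)(1+\epsilon_2\sin r),\qquad0<\epsilon_2<1 .$$

Along the gradient flow of $f_0$, the slope $dr/dv=\partial_rf_0/\partial_vf_0$ is odd in $v$. So each flow line has the same value of $r$ at all half-integers $v$. Call this value $I(v,r)$. The function $I$ is smooth with bounded derivatives, equals $r$ near the half-integers, and satisfies $\langle\nabla I,\nabla f_0\rangle=0$.

Put $Y=\nabla^2f_0\nabla I$ and $Q=\langle Y,\nabla f_0\rangle$. Differentiating the last identity gives
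$$\nabla^2I[\nabla f_0,\nabla f_0]=-Q.\tag{11}$$

Let $\phi(r)=\int Q\,dt$, taken over one period in $v$ of the flow line $I=r$. This is a smooth periodic function. Write $b=1-a'$. Expanding in $\epsilon_2$ on $|v|\le\frac12$,
$$\partial_vI=\epsilon_2\frac{a\cos r}{b}+O(\epsilon_2^2),\qquad Q=\epsilon_2(ab'-ba')\cos r+O(\epsilon_2^2),\qquad dt=(1+O(\epsilon_2))\frac{dv}b .$$
Integrating by parts,
$$\phi(0)=-\epsilon_2\int a'\log(1-a')\,dv+O(\epsilon_2^2).$$
This is positive for small $\epsilon_2$, which we now fix.

The solution of $\varrho'=-\phi(\varrho)$ with $\varrho(0)=0$ is then strictly monotone. So the two targets
$$r_{\rm sgd}=\varrho(\tfrac12),\qquad r_{\rm mom}=\varrho(\tfrac1c-\tfrac12)$$
are at a distance $D>0$, which does not depend on $s$ or $\eta$.

### E.3 The objective

Put $\lambda=\eta^{1/3}$, $\ m=\lfloor1/\eta\rfloor$, $\ \zeta=s^2\epsilon_1^3/32$ and $V=3+1/(\zeta\lambda^2\eta)$. Choose a smooth $F$ whose first three derivatives are bounded uniformly in $\eta$, such that:

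- $F'=0$ on $(-\infty,-V-1]$, $\ F'=\zeta\lambda^2$ on $[-V,-3]$, and $F'=-1$ on $[-2,m+3]$;
- $-1\le F'\le\zeta\lambda^2$ on $(-\infty,m+3]$;
- beyond $m+3$, $F'$ increases from $-1$ to $1$, with a simple zero at $m+4$.

Let $\chi$ be a smooth monotone cutoff, equal to $1$ on $v\le-1$ and $0$ on $v\ge0$. Fix $\epsilon_3>0$ with $\epsilon_3|\chi'|\le\frac14$. Define
$$\begin{aligned}f={}&F(v)+\chi(v)\big[s^2\epsilon_1\eta\,\psi(u/\lambda,v/\lambda)-\epsilon_3\cos r\big]+\sum_{i=1}^ma(v-i)(1+\epsilon_2\sin r)\\&-\epsilon_3\big(1-\chi(v-m-2)\big)\cos\frac{2\pi(r-r_{\rm sgd})}{D}.\end{aligned}$$

Since $\eta=\lambda^3$, the first three derivatives of $f$ are bounded uniformly in $\eta$. For small $\eta$, $\partial_vf\le-\frac12$ on $-2\le v\le m+3$.

For (a), start at $(0,-V,0)$. The ramp rises by $1/\eta$ and the descent falls by $m+O(1)$, so $f(x_0)-f_*=O(1)$. For (b), start at $(0,-2,0)$, where the gap is $O(1/\eta)$, and skip the climb below.

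With probability $1-o(1)$, every sum of $l$ consecutive noise vectors up to time $T$ has norm at most $\sqrt l\log(1/\eta)$. On this event $w_k=\tilde O(\eta)$. Grönwall's inequality then shows that, over any $O(1/\eta)$ steps, $z$ stays within $o(1)$ of the gradient flow, uniformly in the starting time. We call this *tracking*. Repeated tracking keeps a decoupled coordinate near a non-degenerate local minimum.

**The climb.** Let $X_k$ be the $(u,v)$ part of $z_k/\lambda$. Stop when $v(z_k)\ge-2$, when the noise bound first fails, or at time $T$. Before stopping, the $(u,v)$ part of $\nabla f(x_k)$ is
$$\lambda^2\big(s^2\epsilon_1\nabla\psi(X_k)+\zeta e_v+o(1)\big)-b_ke_v,$$
where $e_v$ is the unit vector along $v$ and $b_k=\zeta\lambda^2-F'(v(x_k))\in[0,2]$.

Since $\eta/\lambda=\lambda^2$, Taylor's formula shows that the conditional mean of $\Psi(X_{k+1})-\Psi(X_k)$ is
$$\lambda^4\big(s^2\mathcal L\Psi-\zeta\partial_v\Psi+o(1)\big)+b_k\big(\lambda^2\partial_v\Psi+O(\lambda^4)\big)\ge\zeta\lambda^4 .$$
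The function $\Psi-v$ is bounded, and the expected overshoot is $o(1)$. Optional stopping therefore bounds the expected stopping time by $O(V/\lambda^5)=O(\eta^{-10/3})$.

For large $A$, the run reaches $v=-2$ by time $T/2$ with probability at least $0.99-o(1)$. During the climb, $r$ is decoupled and stays $o(1)$. The plane $r=0$ is invariant under the flow up to $v=\frac12$. By tracking, the run reaches $v=\frac12$ with $r=o(1)$.

**The descent.** On $\frac14\le v\le m+\frac34$, $f$ equals $f_0$ plus a constant. By tracking, each period takes $O(1/\eta)$ steps, so the descent takes $O(\eta^{-2})$ steps. Put
$$\tilde I_k=I(z_k)-\eta B\langle Y(z_k),w_k\rangle .$$
Let $g_k=\nabla f(x_k)+\nu_k$, so that $w_{k+1}-w_k=-w_k/B+(1-1/B)\eta g_k$. In the Taylor expansion of the increment of $\tilde I$, the terms $\eta\langle Y,w_k\rangle$ cancel, leaving
$$\tilde I_{k+1}-\tilde I_k=-\eta\langle\nabla I,\nu_k\rangle-\eta^2(B-1)\langle Y,g_k\rangle+\tfrac{\eta^2}2\nabla^2I[g_k,g_k]+\tilde O(\eta^3).$$
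By (11), this equals
$$-\eta^2(B-\tfrac12)Q(z_k)+O(s^2\eta^2)+\tilde O(\eta^3)$$
plus a martingale difference of conditional variance $O(s^2\eta^2)$. By Doob's inequality, the martingale stays $O(s)$ throughout the descent with probability $0.99$.

Let $r_i$ be the value of $r$ when $v(z_k)$ first reaches $i+\frac12$. By tracking, the sum of $\eta Q(z_k)$ over the following period is $\phi(r_i)+o(1)$. So, uniformly in $i\le m$,
$$r_i=-\eta(B-\tfrac12)\sum_{l<i}\phi(r_l)+O(s)+o(1).$$
Grönwall's inequality gives $r_m=\varrho(B-\frac12)+O(s)+o(1)$. Fix $s$ so small that this error is below $D/8$ for small $\eta$.

**The valleys.** Both targets are non-degenerate minima of the last term of $f$, and the barrier between them is at their midpoint. After the descent, the flow moves $v$ to $m+4$ and moves $r$ monotonically towards the nearby target. Repeated tracking keeps $r$ within $D/4$ of that target until time $T$.

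Each method thus ends near its own target with probability at least $0.98-o(1)$. This proves (a) and (b).

### E.4 Many checkpoints

Take $f=x^2/2$ with standard Gaussian noise, and make every step from $\lceil1/\eta\rceil$ to $T$ a checkpoint. Induction gives $\|z_k\|_{L^2}\le2$ and $\|w_k\|_{L^2}\le4\eta/c$.

The checkpoints determine
$$\varepsilon_k=\frac{(1-\eta)z_k-z_{k+1}}{\eta}=\nu_k+w_k.$$
Consider $W=\sum_k\varepsilon_k\varepsilon_{k+1}$, which has $n-2$ terms. We have
$$\nu_kw_{k+1}=\beta\eta\nu_k^2+\beta\nu_k(w_k+\eta x_k).$$
So $W-\beta\eta(n-2)$ is $\sum_kw_kw_{k+1}$ plus a fixed number of martingales, each of variance $O(T)$. Hence
$$\mathbb E\,|W-\beta\eta(n-2)|=O(\sqrt T+T\eta^2).$$

For small $\eta$, the statistic $\eta W$ is therefore within $O(\sqrt A)$ of $\beta A$ with probability $0.99$ under SGD+M. Under SGD it is within $O(\sqrt A)$ of $0$ with the same probability. Taking $A$ large proves (c). ∎
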